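# Shapley Values by Backpropagation: Valuing All Data in a Constant Number of Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is the standard way to divide the utility of a trained model among its $n$ training points. Estimators that retrain on sampled subsets need at least a nearly linear number of runs, while shortcuts based on influence functions can leave an error that more computation does not remove. In this paper we show that all $n$ values can be approximated to any fixed accuracy, in mean square and on their natural scale $1/n$, at the cost of a constant number of training runs. The result covers smooth neural networks of fixed depth and arbitrary width and input dimension, trained by Stochastic Gradient Descent (SGD) in the mean-field scaling for a fixed number of epochs. It requires neither convexity nor uniform stability. It follows from a counterpart of backpropagation for finite differences, which recovers all marginal contributions from a few coupled copies of a computation. For stable SGD on arbitrary smooth losses we give a simpler estimator. For general stable learners we show that $\Theta(\sqrt n)$ gradient evaluations are necessary and sufficient.

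## 1 Introduction

Data valuation asks how much each training point has contributed to a model. The most common answer is the Shapley value (Shapley 1953) of the game in which a subset of the data earns the test performance of the model trained on it (Ghorbani and Zou 2019; Jia et al. 2019). Its main drawback is cost, since every evaluation of this game is a training run.

Watson et al. (2023) proposed to reduce the cost by using the structure of learning algorithms. They used algorithmic stability to bound the number of coalitions of each size that must be sampled, including for SGD on non-convex losses. Their estimator still treats each point separately. General estimators share samples among points, but their guarantees require at least order $n$ runs (Musco and Witter 2025; Li, Yu and Low 2026).

Derivatives are much cheaper: one backward pass through training gives the derivative of the utility in all $n$ data weights. Recent methods integrate this gradient along the path of uniform weights (Mao and Liu 2026; Liu et al. 2026). The integral approaches the Shapley value when the model is fixed and each point has a vanishing effect on it. In high dimension a single point can have a large, nonlinear effect, and the integral is then a different quantity. We ask whether the Shapley value itself can be obtained at the cost of a few gradients.

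**Our Contributions.** We show that it can. For a fixed accuracy, the number of training runs is as follows.

| Learner | Access to training | Runs |
|---|---|---|
| SGD, even with linear losses | Utilities of coalitions | $\Omega(n/\log n)$ (Theorem 2) |
| Any stable differentiable learner | Gradients in the data weights | $\Theta(\sqrt n)$ (Theorems 1, 2) |
| SGD on smooth losses, bounded total step size | Gradients in the data weights | $O(1)$ (Theorem 3) |
| Smooth networks, without stability | Coupled training runs | $O(1)$ (Theorems 4, 5) |

The last row is the main result. To measure a marginal contribution by differentiation, we give the point a random fractional weight. Doing this for many points at once moves the whole training trajectory and biases the measurement. We therefore run $M$ replicas, each perturbing a different part of the data, and re-center them before every nonlinear operation. Every intermediate quantity then stays within $O(M^{-1/2})$ of its true value in mean square, while each perturbed point keeps its own nonlinear effect. The method applies to every semi-value, including leave-one-out, Banzhaf and $\delta$-Shapley.

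## 2 Technical Background

### 2.1 The Shapley value

We identify a coalition $S\subseteq[n]$ with its indicator $x\in\{0,1\}^n$ and write its utility as $v(S)=F(x)$. Let $x^{i\to u}$ be $x$ with coordinate $i$ set to $u$. The vector $\Delta F(x)$ of marginal contributions has entries
$$\Delta_iF(x)=F(x^{i\to1})-F(x^{i\to0}).$$

**Definition 1.** Let $\phi_i^k$ be the average of $\Delta_iF$ over coalitions of size $k$ that omit $i$. A *semi-value* is $\varphi_i=\sum_{k=0}^{n-1}p_k\phi_i^k$ for a probability vector $(p_k)$ (Dubey, Neyman and Weber 1981). The *Shapley value* has $p_k=1/n$.

Unless stated otherwise, $\varphi$ is the Shapley value. By Owen (1972),
$$\varphi=\int_0^1\varphi^{(p)}\,dp,\qquad \varphi^{(p)}=\mathbb E_{x\sim\mathrm{Bernoulli}(p)^n}\,\Delta F(x).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The *error* of an estimate $\hat\varphi$ is $(\mathbb E\|\hat\varphi-\varphi\|^2)^{1/2}$. The Shapley values sum to $v([n])-v(\emptyset)$, so
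$$\|\varphi\|\ge |v([n])-v(\emptyset)|/\sqrt n .$$
Error $\epsilon/\sqrt n$ means root mean square error $\epsilon/n$ per point. It is a relative error of $O(\epsilon)$ whenever training changes the utility by a constant.

### 2.2 Training with data weights

Fix an initialization $w_0$, batches $B_t$ and step sizes $\alpha_t$. For $x\in[0,1]^n$, weighted SGD is
$$w_{t+1}=w_t-\alpha_t\sum_{i\in B_t}x_i\nabla\ell_i(w_t),\qquad F(x)=-\mathcal L(w_T),\tag{2}$$
where $\mathcal L$ is the average loss on $n_e$ test points. A point outside the coalition contributes a zero gradient. This corresponds to the fixed subsequence interpretation of Watson et al. (2023).

Our proofs bound the bias and second moment of one sample. The Shapley value is linear in the utility, so the bounds also hold for the utility averaged over random seeds. One draws a fresh seed for each sample, provided the hypotheses hold for every seed with the same constants.

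We count arithmetic operations. Reverse-mode differentiation computes $\nabla F(x)$ at a constant multiple of the cost of $F(x)$ (Baur and Strassen 1983). A gradient therefore costs $O(1)$ runs, where a run consists of training and testing.

## 3 Approximation Algorithm for Stable Learners

We first assume nothing about how the model is trained.

**Definition 2.** A continuously differentiable $F:[0,1]^n\to\mathbb R$ is *$\gamma$-stable* if $|\partial_iF|\le\gamma_i$ for every $i$.

Typically $\gamma_i=O(1/n)$. Stability gives $\|\varphi\|\le\|\gamma\|$, so we aim for error $\epsilon\|\gamma\|$. The estimator averages $N$ independent outputs of Algorithm 1.

> **Algorithm 1: Sparse fractional weights.** Input: $F$ and a rate $\eta\in(0,1)$.
> 1. Draw $p$ uniformly from $[0,1]$. Put each $i$ in a set $J$ independently with probability $\eta$.
> 2. Independently draw $y_i\sim\mathrm{Uniform}[0,1]$ for $i\in J$ and $y_i\sim\mathrm{Bernoulli}(p)$ for $i\notin J$.
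> 3. Return $\hat g_i=\eta^{-1}\mathbf 1\{i\in J\}\,\partial_iF(y)$ for all $i$.

**Theorem 1.** *If $F$ is $\gamma$-stable, the error is at most*
$$\|\gamma\|\big((\eta N)^{-1/2}+8\sqrt\eta+4\eta\sqrt n\big).$$
*Hence $O(\sqrt n\,\epsilon^{-3}+\epsilon^{-4})$ gradients suffice for error $\epsilon\|\gamma\|$.*

The dependence on $n$ is optimal.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose a randomized adaptive algorithm has error at most $\epsilon_0\sqrt n$ on every smooth $(1,\dots,1)$-stable $F$. If a query at $x\in[0,1]^n$ returns $F(x)$ and $\nabla F(x)$, the algorithm needs $\Omega(\sqrt n)$ queries. If queries return only utilities of coalitions, it needs $\Omega(n/\log n)$ queries, even when $F$ is known to be linear.*

Linear utilities arise from (2) with linear training and test losses. The second bound therefore limits every method that only samples coalitions and reads their utilities.

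## 4 Convex and Non-convex Losses under Stochastic Gradient Descent

The factor $\sqrt n$ appears because the perturbations of different points may add up. In SGD with small steps they largely cancel.

Assume that each $\ell_i$ is twice continuously differentiable, $L$-Lipschitz and $\beta$-smooth, and that $\mathcal L$ is continuously differentiable and $L$-Lipschitz. Set
$$a_i=\sum_{t:\,i\in B_t}\alpha_t,\qquad \tau=1+\beta\sum_i a_i .$$
Let $G\ge1$ be such that the map $w_j\mapsto w_t$ defined by (2) is $G$-Lipschitz for all $j\le t$ and $x\in[0,1]^n$. One can always take $G=e^{\tau-1}$. For convex losses with $\alpha_t|B_t|\le2/\beta$, one can take $G=1$ (Hardt, Recht and Singer 2016). By the chain rule, $F$ is $\gamma$-stable with $\gamma_i=GL^2a_i$.

**Theorem 3.** *Under these assumptions:*

*(a) Averaging $N$ outputs of Algorithm 1 gives error at most*
$$\|\gamma\|\big((\eta N)^{-1/2}+6\tau\sqrt\eta\big).$$
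*Hence $O(\tau^2\epsilon^{-4})$ runs suffice for error $\epsilon\|\gamma\|$.*

*(b) Suppose the $a_i$ are equal and $\eta=n^{-1/2}$. Averaging the full gradients $\nabla F(y)$ instead gives error at most*
$$\|\gamma\|\big(N^{-1/2}+7G\tau^3n^{-1/4}\big).$$

No third derivative and no assumption on the data distribution is used. By (b), $O(\epsilon^{-2})$ runs give all values once $n$ is large in terms of $G$, $\tau$ and $\epsilon$.

## 5 Coupled Replicas and Learning without Stability

Theorem 3 is informative only when the stability bound is. We now allow individual points to have large effects. We first treat general computations, and then apply the result to training.

### 5.1 Smooth circuits

**Definition 3.** A *circuit* is an ordered list of gates. Gate $c$ has an input $z_c$ with at most $r$ coordinates and a scalar output $f_c(z_c)$. Each $f_c$ is $C^3$, and its first three derivatives have operator norm at most $1$ everywhere. The vector of gate inputs satisfies
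$$z=z^\circ+Px+Af(z),\tag{3}$$
where $A$ feeds each gate only from earlier gates. The output $F(x)$ is a designated coordinate of $z$.

The gates are partitioned into *channels*. For each channel $\nu$, the corresponding rows of $P$ must satisfy $\|P_\nu\|\le1$. We measure $A$ and its submatrices by
$$\|A\|_{\rm ch}=\max_\nu\sum_{\nu'}\|A_{\nu\nu'}\|.$$

With one channel this is the spectral norm. Several channels will let us average over any number of neurons at no cost.

**Definition 4.** Partition the gates into *stages*, independently of the channels. Let $Q_{kk'}=\|A_{kk'}\|_{\rm ch}$, where $A_{kk'}$ feeds stage $k$ from stage $k'$. For $s\ge1$, the *gain* $\Gamma(s)$ is the minimum, over all such partitions, of
$$\sum_{j\ge0}s^j\,\mathbf 1^\top Q^j\mathbf 1 .$$

For example, $K$ layers joined by blocks of norm at most $\Lambda$ have $\Gamma(s)\le K(1+s\Lambda)^K$, whatever their sizes. Define
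$$\rho=\Gamma(1),\qquad s_0=1+\sqrt r\rho,\qquad\kappa=\Gamma(s_0).$$

### 5.2 Backpropagation for finite differences

> **Algorithm 2: Coupled replicas.** Input: a circuit, $x\in\{0,1\}^n$ and an integer $M$.
> 1. Evaluate the circuit at $x$ and record the gate inputs $\bar z$. Set $\chi_i=1-2x_i$.
> 2. Independently put each $i$ in exactly one of $J_0,\dots,J_M$, choosing $J_0$ with probability $1/2$ and each other set with probability $1/(2M)$.
> 3. Draw independent $U_i\sim\mathrm{Uniform}[0,1]$. Set $\zeta_{mi}=U_i\mathbf 1\{i\in J_m\}$ for $1\le m\le M$.
> 4. Run $M$ replicas in lockstep, with replica $m$ on input $(x_i+\chi_i\zeta_{mi})_i$. At each gate $c$, first add a common vector to its $M$ inputs so that their average is $\bar z_c$. Let $F^m(\zeta)$ be the resulting output coordinate of replica $m$.
> 5. Draw independent uniform signs $\xi_m$. Differentiate $\Omega=\sum_m\xi_mF^m$ through step 4, including the shifts.
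> 6. Return $\hat\Delta_i=2\chi_i\xi_m\,\partial\Omega/\partial\zeta_{mi}$ if $i\in J_m$ with $m\ge1$, and $\hat\Delta_i=0$ if $i\in J_0$.

The cost is that of $O(M)$ evaluations of the circuit.

**Theorem 4.** *For every circuit and every $x\in\{0,1\}^n$, we have $\|\Delta F(x)\|\le\kappa$ and*
$$\mathbb E\|\hat\Delta\|^2\le4\kappa^2,\qquad \|\mathbb E\hat\Delta-\Delta F(x)\|\le\frac{4s_0\sqrt r\,\kappa^3}{\sqrt M}.$$
*Consequently, for $0<\epsilon\le1$, any semi-value of $F$ can be estimated with error $\epsilon$ at the cost of $O(rs_0^2\kappa^8\epsilon^{-4})$ evaluations of the circuit.*

The bound controls the Euclidean norm of all $n$ errors together, and it does not involve $n$ or the number of gates.

Some access beyond values and gradients is necessary. After division by $\sqrt n$, the hard functions of Theorem 2 are three-layer circuits with bounded blocks. Thus a method that only evaluates $F$ and $\nabla F$ needs $\Omega(\sqrt n)$ evaluations even for circuits of bounded gain.

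### 5.3 Training runs for neural networks

Consider a network with $H$ layers of arbitrary widths $k_1,\dots,k_{H-1}$ and $k_H=1$. On input $X_i\in\mathbb R^d$ it computes
$$u^1_j=\langle V_j,X_i\rangle,\qquad u^l_j=\frac1{k_{l-1}}\sum_{j'}W^l_{jj'}\sigma(u^{l-1}_{j'}),$$
and incurs loss $\ell_i(u^H)$. The backward pass is
$$\delta^H=\ell_i'(u^H),\qquad\delta^{l-1}_{j'}=\sigma'(u^{l-1}_{j'})\,\frac1{k_l}\sum_jW^l_{jj'}\delta^l_j .$$
A step on batch $B$, with $u$ and $\delta$ evaluated at each example $i$, is
$$V_j\leftarrow V_j-\alpha\sum_{i\in B}x_i\delta^1_jX_i,\qquad W^l_{jj'}\leftarrow W^l_{jj'}-\frac{\alpha'}n\sum_{i\in B}x_i\delta^l_j\sigma(u^{l-1}_{j'}).$$
This is SGD with layerwise rates in the mean-field scaling of the widths (see Nguyen and Pham 2023). The case $H=1$ includes logistic regression.

Each epoch partitions the data into $b$ batches of equal size. Let $X$ be the matrix whose rows are all training and test inputs. We assume the following for some $\Lambda\ge1$.

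- **(N1)** The depth, the number of epochs, $\alpha'$, $n_e/n$ and the initial $|W^l_{jj'}|$ are at most $\Lambda$. The activation and all training and test losses are $C^4$, with derivatives of orders one to four bounded by $\Lambda$. Also $|\sigma|\le\Lambda$.
- **(N2)** $\alpha\|X\|^2\le\Lambda$.
- **(N3)** If $I,I'$ are disjoint and each is a union of at most $k$ consecutive batches of the same epoch, then $\alpha\|X_IX_{I'}^\top\|\le\Lambda(k/b)^{1/3}$.

**Theorem 5.** *Under (N1)–(N3), for $0<\epsilon\le1$, the Shapley values of all $n$ training points can be estimated with error $\epsilon/\sqrt{n_e}$ at the cost of $C(\Lambda)\epsilon^{-4}$ training runs. The same holds for every semi-value. The constant does not depend on $n$, $d$, the widths, the batch size or the initial $V$.*

When $n_e$ is comparable to $n$, this is error $O(\epsilon/n)$ per point. Condition (N2) is the usual step-size scale for gradient descent. Given (N2), condition (N3) holds after adjusting $\Lambda$ in each of these cases:

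1. The data are arbitrary and $b$ is bounded. This includes full-batch training.
2. The batch size is arbitrary and $\alpha\max_i\|X_i\|^2=O(1/n)$.
3. The inputs are independent $\mathcal N(0,I/d)$, $n=O(d)$ and $\alpha=O(1)$. Here (N2) and (N3) hold with probability $1-O(1/n)$, simultaneously for all labels, orders and batch sizes, including batch size one.

**An example without stability.** Let $H=1$, $n=2d$ and $X_j=X_{d+j}=e_j$, with test inputs $e_1,\dots,e_d$. Use training loss $-\sin u$, test loss $-u$, zero initialization and $\alpha=1$. One epoch with batches $\{1,\dots,d\}$ and $\{d+1,\dots,2d\}$ gives
$$F(x)=\frac1d\sum_{j\le d}\big(x_j+x_{d+j}\cos x_j\big).$$
Theorem 5 applies, although removing one point changes the loss at a test point by a constant. Every Shapley value is $(1+\cos1)/(2d)\approx0.770/d$. Integrating the gradient along uniform weights gives $(\sin1)/d\approx0.841/d$ for points in the second batch. Replacing $\Delta F$ by $\nabla F$ in (1) gives $(1-\frac13\sin1)/d\approx0.720/d$ for points in the first. Both relative errors persist for all $n$.

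## 6 Related Work

Sampling estimators use only utilities of coalitions. For bounded utilities, Li, Yu and Low (2026) obtain Euclidean error $\epsilon$ from $O(n\epsilon^{-2})$ evaluations with constant probability. Musco and Witter (2025) give a guarantee for regression with a nearly linear number of evaluations. Stability was applied to data valuation by Jia et al. (2019) and Watson et al. (2023). In-Run Data Shapley (Wang et al. 2025) needs one training run, but it values a different game, defined along a single trajectory.

The closest results concern gradients in the data weights. Liu et al. (2026) prove that rescaled Shapley values converge at rate $n^{-1/2}$ to a path integral of influence functions, and they estimate this integral efficiently. Their setting is a fixed smooth model with i.i.d. data of weight $1/n$, and within it their rate is better than ours. Tamine et al. (2026) give an asymptotic analysis for dataset valuation. Mao and Liu (2026) use local expansions at uniform weights and identify an attribution error that additional reference models do not remove. Theorem 5 has no such floor.

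Differentiating through training is an established technique (Maclaurin, Duvenaud and Adams 2015; Ilyas and Engstrom 2025). The sampling rule in Algorithm 1 is essentially the piecewise linear relaxation of Andriyash, Vahdat and Macready (2018). Our contribution there is the analysis for $n$ variables.

Corrections to influence functions in high dimension have been studied for convex minimizers (Rahnama Rad and Maleki 2020; Rubinstein and Hopkins 2025). Gunn (2026) sketches training circuits through higher derivatives and, under a stability assumption, predicts the outcome of a deletion with error $\epsilon$ and overhead $\tilde O(\epsilon^{-2})$. That guarantee is per prediction, whereas ours bounds all $n$ errors jointly.

## 7 Conclusion

For a broad class of non-convex training procedures, the Shapley values of all data points cost only a constant multiple of training, even when individual points have large effects. The constant in our proof of Theorem 5 is an iterated exponential in $\Lambda$. The theorem therefore describes scaling in sample size, dimension and width, and does not give a practical budget. We have not tested the algorithms experimentally. Better constants, guarantees for every individual point, ReLU activations and step sizes that depend on the coalition remain open.

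## Appendix

We repeatedly use that the average of $N$ independent copies of an estimate $\hat g$ has error at most $\|\mathbb E\hat g-\varphi\|+(\mathbb E\|\hat g\|^2/N)^{1/2}$.

### A.1 Proof of Theorem 1

Given $y$ from Algorithm 1, draw independent $x_i\sim\mathrm{Bernoulli}(y_i)$. Define
$$R^2=\sup_p\mathbb E\big[(F(x)-F(y))^2\mid p\big].$$
This one scalar controls the bias of the whole vector.

**Lemma 1.** *If $F$ is $\gamma$-stable, then*
$$\mathbb E\|\hat g\|^2\le\|\gamma\|^2/\eta,\qquad \|\mathbb E\hat g-\varphi\|\le\pi R+4\sqrt\eta\,\|\gamma\|.$$

*Proof.* The first bound follows from $|\partial_iF|\le\gamma_i$ and $\Pr(i\in J)=\eta$.

For the second, condition on $p$. The pairs $(x_i,y_i)$ are independent, $\mathbb E(x_i-y_i)^2=\eta/6$, and $x_i$ is Bernoulli with mean $q=(1-\eta)p+\eta/2$. Set $\varsigma^2=q(1-q)$, which is at least $p(1-p)$. The variables $\xi_i=(x_i-q)/\varsigma$ are orthonormal.

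The function $\bar F_i(u)=\mathbb EF(y^{i\to u})$ is $\gamma_i$-Lipschitz. The fundamental theorem of calculus gives $\mathbb E\hat g_i=\bar F_i(1)-\bar F_i(0)$. By independence,
$$\mathbb E[F(x)\xi_i]=\varsigma\varphi_i^{(q)},$$
$$\mathbb E[F(y)\xi_i]=\mathbb E[\bar F_i(y_i)\xi_i]=\varsigma\,\mathbb E\hat g_i+\mathbb E\big[(\bar F_i(y_i)-\bar F_i(x_i))\xi_i\big].$$
By Cauchy–Schwarz, the last term has absolute value at most $\gamma_i\sqrt{\eta/6}$. Subtracting and applying Bessel's inequality to $F(x)-F(y)$ gives
$$\big\|\varphi^{(q)}-\mathbb E[\hat g\mid p]\big\|\le\frac{R+\sqrt{\eta/6}\,\|\gamma\|}{\sqrt{p(1-p)}}.$$

Now integrate over $p$, using $\int_0^1(p(1-p))^{-1/2}dp=\pi$. The variable $q$ is uniform on $[\eta/2,1-\eta/2]$, and $\|\varphi^{(q)}\|\le\|\gamma\|$. Hence (1) gives $\|\mathbb E\varphi^{(q)}-\varphi\|\le2\eta\|\gamma\|$. Finally, $\pi/\sqrt6+2<4$. ∎

Since $|F(x)-F(y)|\le\sum_{i\in J}\gamma_i$, we have $R^2\le(\eta+\eta^2n)\|\gamma\|^2$. Lemma 1 gives the stated error. For the sample bound, take $\eta$ to be a small constant times $\min(\epsilon^2,\epsilon/\sqrt n)$, and $N=\lceil4/(\eta\epsilon^2)\rceil$. ∎

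### A.2 Proof of Theorem 2

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. The function $\omega(u)=\psi(2u)\psi(2-2u)$ vanishes at $0$ and $1$ and equals $1$ on $[1/3,2/3]$. For $\theta\in\{\pm1\}^n$, define
$$F_\theta(x)=c_0\sqrt n\left[1-\psi\Big(\frac1{\sqrt n}\sum_i\omega(x_i)\Big)\right]\tanh\Big(\frac1{\sqrt n}\sum_i\theta_i\psi(x_i)\Big).$$
A small absolute constant $c_0$ ensures $|\partial_iF_\theta|\le1$.

*The Shapley value determines $\theta$.* On coalitions, the bracket is $1$ and $\psi(x_i)=x_i$, so $\theta_i\Delta_iF_\theta\ge0$. Suppose $|\sum_j\theta_j|\le2\sqrt n$. For $x\sim\mathrm{Bernoulli}(p)^n$, the sum $\sum_{j\ne i}\theta_jx_j$ has mean at most $3\sqrt n$ in absolute value and variance at most $n/4$. It therefore lies in $[-4\sqrt n,4\sqrt n]$ with probability at least $3/4$. By (1),
$$\theta_i\varphi_i\ge c_1:=\tfrac34c_0\tanh'(5).$$

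At least $3/4$ of all sign vectors satisfy $|\sum_j\theta_j|\le2\sqrt n$. A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. Greedy selection gives a set $\Theta$ of at least $\frac34e^{n/8}$ such vectors at pairwise distance at least $n/4$. Their Shapley vectors are at least $c_1\sqrt n$ apart. If $\epsilon_0\le c_1/4$, Markov's inequality shows that the algorithm identifies each $\theta\in\Theta$ with probability at least $3/4$.

*Each query has few possible answers.* For a query $x$, let $I=\{i:1/3<x_i<2/3\}$. If $|I|>\sqrt n$, then $F_\theta$ vanishes near $x$. Otherwise its value and gradient are determined by $(\theta_i)_{i\in I}$ and the integer $\sum_{x_i\ge2/3}\theta_i$. There are thus at most $2^{\sqrt n}(2n+1)$ possible answers.

Fix the algorithm's randomness so that it succeeds on at least $3/4$ of $\Theta$. Its decision tree has at least $\frac34|\Theta|$ leaves, so its depth is $\Omega(\sqrt n)$.

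For the second claim, use $F(x)=\sum_i\theta_ix_i$ with $\theta\in\Theta$, and take $\epsilon_0\le1/4$. The Shapley value is $\theta$, and a coalition query has at most $2n+1$ answers. The same count gives $\Omega(n/\log n)$. ∎

### A.3 Proof of Theorem 3

Write $w_t(y)$ for the iterates with weights $y$. For $h\in\mathbb R^n$, define
$$\mu_t(y,h)=\sum_{j<t}\alpha_j\sum_{i\in B_j}h_i\nabla\ell_i(w_j(y)).$$
This is linear in $h$, and the coefficient of $h_i$ has norm at most $La_i$.

**Lemma 2.** *For $y\in[0,1]^n$, the directional derivative $Dw_t(y)h$ has norm at most*
$$\|\mu_t\|+G\beta\sum_{j<t}\alpha_j|B_j|\,\|\mu_j\|.$$
*So does $w_t(y+h)-w_t(y)$, if $y+h\in[0,1]^n$. For random $(y,h)$ and $q\ge1$, the $L^q$ norms of both are therefore at most $G\tau\max_j\|\mu_j\|_{L^q}$.*

*Proof.* Let $\tilde w_j=w_j(y)-\mu_j$. Then $\tilde w_0=w_0$ and
$$\tilde w_{j+1}=\tilde w_j-\alpha_j\sum_{i\in B_j}(y_i+h_i)\nabla\ell_i(w_j(y)).$$
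This differs from an SGD step at $\tilde w_j$ with weights $y+h$ by at most $\beta\alpha_j|B_j|\|\mu_j\|$. Later steps enlarge each such discrepancy by a factor of at most $G$. Summing bounds $\|\tilde w_t-w_t(y+h)\|$, and adding $\|\mu_t\|$ proves the finite-difference bound.

For the derivative, let $\mathcal J_j$ be the Jacobian of step $j$ and put $d_j=Dw_j(y)h+\mu_j$. Then $d_0=0$ and
$$d_{j+1}=\mathcal J_jd_j+(I-\mathcal J_j)\mu_j.$$
Products of consecutive Jacobians have norm at most $G$, and $\|I-\mathcal J_j\|\le\beta\alpha_j|B_j|$. This gives the same bound. The last statement is Minkowski's inequality. ∎

*Part (a).* Take $h=x-y$, with $x$ as in Section A.1. Given $y$, the $h_i$ are independent and centered, so $\mathbb E\|\mu_j\|^2\le(\eta/6)L^2\|a\|^2$. Lemma 2 gives $R\le\tau\sqrt{\eta/6}\,\|\gamma\|$. By Lemma 1, the bias is at most $6\tau\sqrt\eta\,\|\gamma\|$. For the sample bound, take $\eta=(\epsilon/(12\tau))^2$.

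*Part (b).* The second moment is now at most $\|\gamma\|^2$, so it remains to compare the two means. Fix $p$ and a unit vector $c$, and set $h_i=c_i(\eta^{-1}\mathbf 1\{i\in J\}-1)$. These variables are independent and centered, with $\mathbb Eh_i^2\le c_i^2/\eta$. By Lemma 2,
$$|\mathbb E\langle c,\hat g-\nabla F(y)\rangle|=|\mathbb E\langle\nabla F(y),h\rangle|\le LG\tau\max_j\mathbb E\|\mu_j(y,h)\|.$$

Let $\bar y=\mathbb Ey$. Lemma 2 at $\bar y$, with perturbation $y-\bar y$, gives
$$\|w_j(y)-w_j(\bar y)\|_{L^2}\le G\tau L\|a\|/2.$$
Smoothness and Cauchy–Schwarz then give
$$\begin{aligned}\mathbb E\|\mu_j(y,h)\|&\le\mathbb E\|\mu_j(\bar y,h)\|+\beta\sum_i\frac{a_i|c_i|}{\sqrt\eta}\cdot\frac{G\tau L\|a\|}2\\&\le\frac L{\sqrt\eta}\Big(\|a\|_\infty+\frac{G\tau\beta\|a\|^2}2\Big)\le\frac{LG\tau^2\|a\|_\infty}{\sqrt\eta}.\end{aligned}$$
The last step uses $\beta\|a\|^2\le(\tau-1)\|a\|_\infty$. The two means thus differ by at most $G\tau^3\|\gamma\|_\infty/\sqrt\eta$. Substitute $\|\gamma\|_\infty=\|\gamma\|/\sqrt n$ and $\eta=n^{-1/2}$, and add the bias from (a). ∎

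### A.4 Proof of Theorem 4

We follow all finite differences through the circuit at once, as the columns of a matrix. For a bounded, possibly random matrix $Z$ whose rows are indexed by gate inputs or gate outputs, define
$$[Z]=\sup_p\big(\mathbb E\|Z^\top p\|^2\big)^{1/2}.$$
Here $p$ ranges over deterministic unit vectors supported in a single channel. This quantity satisfies the triangle inequality. Splitting $A^\top p$ by channels shows that $[AZ]\le\|A\|_{\rm ch}[Z]$ for deterministic $A$.

We write $Z_I$ for the rows belonging to a set $I$ of gates. We write $Z_{ci}$ for the part of column $i$ at gate $c$, and $|Z_{ci}|$ for its Euclidean norm.

**Lemma 3.** *Suppose $Z=Z^0+AY$, and $[Y_I]\le s[Z_I]+\lambda$ for every set $I$ of gates, where $s\ge1$ and $\lambda\ge0$. Then $[Z]\le\Gamma(s)([Z^0]+\lambda)$.*

*Proof.* Take stages attaining $\Gamma(s)$, and let $u_k=[Z_k]$ for stage $k$. Entrywise,
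$$u\le[Z^0]\mathbf 1+\lambda Q\mathbf 1+sQu.$$
Iterate this inequality. The series defining $\Gamma(s)$ converges, so $(sQ)^j\to0$. Hence
$$[Z]\le\mathbf 1^\top u\le\sum_{j\ge0}\mathbf 1^\top(sQ)^j\big([Z^0]\mathbf 1+\lambda Q\mathbf 1\big)\le\Gamma(s)([Z^0]+\lambda).\qquad∎$$

Two estimates will handle Taylor remainders. Testing against coordinate vectors gives, for $c\in I$,
$$\mathbb E\sum_i|Z_{ci}|^2\le r[Z_I]^2.\tag{4}$$
Next, call a nonnegative array $\theta$ *admissible* if $\sum_{c\in\nu}\theta_{ci}^2\le\rho^2$ for every channel $\nu$ and column $i$. Suppose $|\mathcal R_{ci}|\le t_c\theta_{ci}|Z_{ci}|$ with $\theta$ admissible. For $p$ supported in one channel, Cauchy–Schwarz in $c$ gives
$$\|\mathcal R^\top p\|^2\le\rho^2\sum_cp_c^2t_c^2\sum_i|Z_{ci}|^2.\tag{5}$$

In particular, suppose that
$$Y_{ci}=\langle g_c,Z_{ci}\rangle+\mathcal R_{ci},\qquad|\mathcal R_{ci}|\le\theta_{ci}|Z_{ci}|,\tag{6}$$
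where the $g_c$ are deterministic, $|g_c|\le1$, and $\theta$ is admissible in every realization. The linear term contributes at most $[Z_I]$ to $[Y_I]$. By (4) and (5), the remainder contributes at most $\sqrt r\rho[Z_I]$. Thus (6) implies
$$[Y_I]\le s_0[Z_I]\quad\text{for every }I.\tag{7}$$

**Lemma 4.** *(i) For every channel $\nu$, the map $x\mapsto z_\nu(x)$ is $\rho$-Lipschitz.*

*(ii) Let $y\in\mathbb R^n$ and $h,h'\in[0,1]^n$. Let $Z$ have columns*
$$\frac{z(y+h_ie_i)-z(y+h_i'e_i)}{h_i-h_i'},$$
*read as $\partial_iz(y+h_ie_i)$ when $h_i=h_i'$. Then $[Z]\le\kappa$.*

*Proof.* For (i), apply Lemma 3 to the single column $z(x)-z(x')$. The gates are $1$-Lipschitz, so we may take $s=1$ and $\lambda=0$. Also $[Z^0]\le\|x-x'\|$.

For (ii), let $Y$ contain the corresponding difference quotients of $f(z)$. By (3), $Z=P+AY$. The entry $Y_{ci}$ is the inner product of $Z_{ci}$ with the average of $\nabla f_c$ on the segment from $z_c(y+h_i'e_i)$ to $z_c(y+h_ie_i)$. So (6) holds with $g_c=\nabla f_c(z_c(y))$ and
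$$\theta_{ci}=\tfrac12|z_c(y+h_ie_i)-z_c(y)|+\tfrac12|z_c(y+h_i'e_i)-z_c(y)|.$$
This array is admissible by (i). Since $[P]\le1$, inequality (7) and Lemma 3 give $[Z]\le\Gamma(s_0)=\kappa$. ∎

We now prove the theorem. Translating the input and changing the signs of columns of $P$ preserves the gain. We may therefore assume $x=0$ and $\chi_i=1$. Lemma 4(ii) with $y=0$, $h=\mathbf 1$ and $h'=0$ gives $\|\Delta F(0)\|\le\kappa$.

**Step 1: the replicas form a circuit.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/M$ act on the replica index. The shifted gate inputs in Algorithm 2 satisfy
$$\mathbf z=\mathbf 1\otimes\bar z+(\Pi\otimes P)\zeta+(\Pi\otimes A)f(\mathbf z).\tag{8}$$
This is a circuit with $Mn$ inputs. Place all copies of a gate in the channel and stage of the original. Since $\|\Pi\|\le1$, no block norm increases. Lemmas 3 and 4 therefore hold for (8) with the same $\Gamma$, $\rho$ and $\kappa$.

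Let $e_{mi}$ be the basis vector of input $\zeta_{mi}$. For $m\ge1$, independence across data points gives, for any continuous $\Psi$,
$$\mathbb E\big[\Psi(\zeta)\mathbf 1\{i\in J_m\}\big]=\frac1M\,\mathbb E\big[\Psi(\zeta+U_ie_{mi})\mathbf 1\{i\in J_0\}\big].\tag{9}$$

**Step 2: every gate stays near its reference input.** The replicas are exchangeable and their average is always $\bar z$. Hence $\mathbb E\mathbf z=\mathbf 1\otimes\bar z$.

Let $\Psi$ be any scalar coordinate of $\mathbf z$, and let $\zeta^{(i)}$ be $\zeta$ with all entries for point $i$ set to zero. The Efron–Stein inequality states that a function of independent variables satisfies $\operatorname{Var}\Psi\le\sum_i\mathbb E(\Psi-\Psi_i)^2$ whenever $\Psi_i$ does not depend on variable $i$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Together with (9) and Lemma 4(ii), it gives
$$\operatorname{Var}\Psi\le\sum_i\mathbb E\big(\Psi(\zeta)-\Psi(\zeta^{(i)})\big)^2\le\frac1M\,\mathbb E\sum_{m,i}\big(\Psi(\zeta+U_ie_{mi})-\Psi(\zeta)\big)^2\le\frac{\kappa^2}M.$$
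From now on $c$ ranges over the gates of (8), and $\bar z_c$ is the corresponding reference input. With $d_c=\mathbf z_c(\zeta)-\bar z_c$, we obtain
$$\mathbb E|d_c|^2\le r\kappa^2/M.\tag{10}$$

**Step 3: the finite differences are preserved.** Define two matrices with $n$ columns by
$$\tilde Z_{\cdot i}=\mathbf z(\zeta+e_{1i})-\mathbf z(\zeta),\qquad Z_{\cdot i}=e_1\otimes\big(z(e_i)-z(0)\big).$$
The second contains the true finite differences, placed in replica 1. By Lemma 4, for each fixed $\zeta$, both matrices have $[\,\cdot\,]\le\kappa$ and both arrays $|\tilde Z_{ci}|$ and $|Z_{ci}|$ are admissible. Set
$$\begin{aligned}\tilde Y_{ci}&=f_c(\bar z_c+d_c+\tilde Z_{ci})-f_c(\bar z_c+d_c),\\Y'_{ci}&=f_c(\bar z_c+\tilde Z_{ci})-f_c(\bar z_c),\\Y_{ci}&=f_c(\bar z_c+Z_{ci})-f_c(\bar z_c).\end{aligned}$$
Equations (8) and (3) give
$$\tilde Z=(\Pi e_1)\otimes P+(\Pi\otimes A)\tilde Y,\qquad Z=e_1\otimes P+(I\otimes A)Y.$$
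Multiply the second identity by $\Pi\otimes I$ and subtract it from the first. This yields
$$\tilde Z-Z=((\Pi-I)\otimes I)Z+(\Pi\otimes A)(\tilde Y-Y).\tag{11}$$
Since $\|(\Pi-I)e_1\|=M^{-1/2}$, the first term on the right has $[\,\cdot\,]\le\kappa/\sqrt M$.

The pair $(Y'-Y,\tilde Z-Z)$ satisfies (6) with $g_c=\nabla f_c(\bar z_c)$ and $\theta_{ci}=(|\tilde Z_{ci}|+|Z_{ci}|)/2$. Therefore
$$[(Y'-Y)_I]\le s_0[(\tilde Z-Z)_I].$$

To bound $\tilde Y-Y'$, consider $q_c(u)=f_c(\bar z_c+d_c+u)-f_c(\bar z_c+u)$. Its gradient and Hessian have norm at most $|d_c|$. Taylor's theorem gives
$$\tilde Y_{ci}-Y'_{ci}=\langle\nabla q_c(0),\tilde Z_{ci}\rangle+\mathcal R_{ci},\qquad|\mathcal R_{ci}|\le\tfrac12|d_c|\,|\tilde Z_{ci}|^2.$$
Fix $\zeta$ and a unit vector $p$ in one channel. Apply $[\tilde Z]\le\kappa$ to the linear term, and (4) and (5) with $t_c=|d_c|$ to the remainder. This gives
$$\|(\tilde Y-Y')^\top p\|\le s_0\kappa\Big(\sum_cp_c^2|d_c|^2\Big)^{1/2}.$$
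Taking the mean square over $\zeta$ and using (10), we obtain $[\tilde Y-Y']\le s_0\sqrt r\,\kappa^2/\sqrt M$. Lemma 3, applied to (11), now yields
$$[\tilde Z-Z]\le\kappa\cdot\frac{\kappa+s_0\sqrt r\,\kappa^2}{\sqrt M}\le\frac{2s_0\sqrt r\,\kappa^3}{\sqrt M}.\tag{12}$$

**Step 4: bias and second moment.** Average over the signs and apply (9). On the event $i\in J_0$, the vector $\zeta$ does not depend on $U_i$, so we can integrate over $U_i$. Using symmetry of the replicas,
$$\begin{aligned}\mathbb E\hat\Delta_i&=\frac2M\sum_m\mathbb E\big[\mathbf 1\{i\in J_0\}\,\partial_{mi}F^m(\zeta+U_ie_{mi})\big]\\&=2\,\mathbb E\big[\mathbf 1\{i\in J_0\}\big(F^1(\zeta+e_{1i})-F^1(\zeta)\big)\big].\end{aligned}$$
Let $p$ select the output coordinate of replica 1. Since $\Pr(i\in J_0)=1/2$,
$$\mathbb E\hat\Delta_i-\Delta_iF(0)=2\,\mathbb E\big[\mathbf 1\{i\in J_0\}\,((\tilde Z-Z)^\top p)_i\big].$$
By Jensen's inequality, the norm of this vector is at most $2[\tilde Z-Z]$. The bias bound follows from (12).

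For fixed signs, $\Omega$ is the inner product of $\mathbf z$ with a vector of norm $\sqrt M$ supported in one channel. Equation (9) and the derivative case of Lemma 4(ii) give
$$\mathbb E\|\hat\Delta\|^2\le\frac4M\,\mathbb E\sum_{m,i}\big(\partial_{mi}\Omega(\zeta+U_ie_{mi})\big)^2\le4\kappa^2.$$

**Step 5: semi-values.** Draw $k$ with probability $p_k$.

- If $k\le n/2$, draw a uniform coalition $S$ of size $k$ and set $t_i=\mathbf 1\{i\notin S\}\,n/(n-k)$.
- Otherwise, draw a uniform coalition $S$ of size $k+1$ and set $t_i=\mathbf 1\{i\in S\}\,n/(k+1)$.

Then $0\le t_i\le2$ and $\mathbb E[t_i\Delta_iF(\mathbf 1_S)]=\varphi_i$. Run Algorithm 2 at $\mathbf 1_S$ and return $(t_i\hat\Delta_i)_i$. The average of $N$ repetitions has error at most
$$\frac{4\kappa}{\sqrt N}+\frac{8s_0\sqrt r\,\kappa^3}{\sqrt M}.$$
Choose $N$ and $M$ so that each term is at most $\epsilon/2$. The cost is $O(NM)=O(rs_0^2\kappa^8\epsilon^{-4})$ evaluations. ∎

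### A.5 Proof of Theorem 5

We express $\sqrt{n_e}\,F$ as a circuit whose gain is bounded in terms of $\Lambda$. Throughout, $C$ denotes constants that depend only on $\Lambda$.

**Boundedness.** Let $x\in[0,1]^n$. We have $|\delta^H|\le\Lambda$. If the entries of $\delta^l$ are bounded by $C$ throughout training, each entry of $W^l$ moves by at most $C/n$ per example. It therefore stays bounded, and so do the entries of $\delta^{l-1}$. By downward induction, every entry of $W$ and $\delta$ is bounded by $C$.

**Gates.** A *visit* is the use of one training point in one epoch, or of one test point in the final forward pass. For every visit, introduce gates for the scalar operations of Section 5.3:
$$W\sigma(u),\qquad\ell_i'(u),\qquad W\delta,\qquad\sigma'(u)\,y,\qquad x_i\delta\,\sigma(u),\qquad x_i\delta .$$
Here $y$ is an average of gates $W\delta$. Test visits use only the forward gates and $\ell_i(u)$. A final gate receives $-n_e^{-1/2}$ times the sum of the test losses, and this input is the designated output.

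Each gate has at most three inputs. Inside each gate, compose the bounded arguments $W,\delta,y,x_i$ with a smooth cutoff that is the identity on their range and has bounded values and derivatives. This leaves the utility unchanged and bounds the first three derivatives of each gate by $C$. Dividing the gate outputs by $C$ and multiplying $A$ by $C$ gives Definition 3 with $r=3$.

The gates of one visit form at most $3H$ successive *phases*. Apart from the final gate, each gate input has one of four types:

1. A data weight $x_i$.
2. An output, or an average of outputs, from earlier phases of the same visit.
3. A first-layer value $u_j^1$. This is a constant plus a sum of gates $x_{i'}\delta_j^1$ from earlier batches, with coefficients $-\alpha\langle X_i,X_{i'}\rangle$.
4. A weight $W^l_{jj'}$. This is a constant plus a sum of its update gates from earlier batches, with coefficients $-\alpha'/n$.

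The sums of types 3 and 4 are evaluated by maintaining $V$ and $W$. One evaluation of the circuit, or of one replica, therefore costs $O(1)$ training runs.

**Channels.** A channel consists of the copies of one gate over all visits of one epoch, or of the test pass. The final gate has its own channel and is fed by a block of norm at most $C$.

Each point is visited once per epoch, so $\|P_\nu\|\le1$. Inputs of type 2 contribute at most $C$ to $\|\cdot\|_{\rm ch}$, because the weights of an average sum to one. An input of type 3 or 4 draws on only one channel per epoch. None of these bounds depends on the widths.

**Stages.** Fix $\theta\in(0,1)$. Let $q$ be the largest integer with $2^q\le\theta b$, or $q=0$ if $\theta b<1$. Cut each epoch into *segments* of $2^q$ consecutive batches, with a possibly shorter last segment. There are at most $2/\theta+1$ segments per epoch. The test pass and the final gate form two further segments. A stage consists of one phase of one segment.

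Between different segments, a block of type 3 is zero or a submatrix of $-\alpha XX^\top$, up to the constant rescaling. Its norm is at most $C$ by (N2). A block of type 4 has entries of size at most $C/n$ and at most $Cn$ rows and columns. Its norm is also at most $C$.

Within a segment, both types vanish in the test pass and when $q=0$. Otherwise, a block of type 4 has norm at most $C\theta$. For type 3, let $t_j$ be the largest norm, before rescaling, of the block on at most $2^j$ consecutive batches of one epoch. Splitting these batches into two halves leaves two diagonal blocks and one off-diagonal block. By (N3),
$$t_0=0,\qquad t_j\le t_{j-1}+\Lambda(2^{j-1}/b)^{1/3}.$$
Hence $t_q\le4\Lambda(2^q/b)^{1/3}\le4\Lambda\theta^{1/3}$.

**Gain.** The matrix $Q$ is block lower triangular by segments, and all its entries are at most $C$. Each diagonal block has order at most $3H$, and its entries on or above the diagonal are at most $C\theta^{1/3}$.

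Replace the entries of $Q$ by these upper bounds. As $\theta\to0$, each resulting diagonal block tends to a nilpotent matrix. For each $s$ we can therefore choose $\theta$, depending only on $s$ and $\Lambda$, so that the bounding matrix has spectral radius below $1/s$. Its order is bounded in terms of $\theta$ and $\Lambda$, so only finitely many such bounding matrices occur. Thus $\Gamma(s)$ is bounded by a function of $s$ and $\Lambda$.

It follows that $\rho$, $s_0$ and $\kappa$ are bounded in terms of $\Lambda$. Apply Theorem 4 and divide the estimate by $\sqrt{n_e}$. ∎

**The three cases after Theorem 5.** The first two follow from $\|X_IX_{I'}^\top\|\le\|X_I\|\|X_{I'}\|$, using $\|X_I\|\le\|X\|$ and $\|X_I\|^2\le|I|\max_i\|X_i\|^2$ respectively.

For the third, the singular values of a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $(\sqrt k+t)/\sqrt d$ of $1$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). This gives (N2). Now take $t^2=4k\ln(en/k)$ and a union bound over all training subsets of each size $k$. With probability $1-O(1/n)$, every nonempty $S\subseteq[n]$ satisfies
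$$\|X_SX_S^\top-\mathrm{Id}\|=O\left(\sqrt{\frac{|S|}n\ln\frac{en}{|S|}}\right)=O\big((|S|/n)^{1/3}\big).$$
For $S=I\cup I'$, the matrix $X_IX_{I'}^\top$ is a submatrix of $X_SX_S^\top-\mathrm{Id}$. This proves (N3). ∎
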